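\documentclass[a4paper]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\roc}{\mathrm{ROC}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On the Rate Bound for Similarity Trees: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A good similarity function ranks pairs of observations with a common label above the other pairs, and its $\roc$ curve measures how well it does so. Cl\'emen\c{c}on and Vogel \cite{CV19} adapted the {\sc TreeRank} algorithm to this task and stated that, at depth about $\sqrt{\log n}$, its $\roc$ curve is uniformly within $\exp(-\lambda\sqrt{\log n})$ of the optimal one. Their proof relies on an earlier comparison of the empirical tree with an ideal tree. We give a short, direct proof. Up to its own estimation error, every split halves the cost of the ties and creates no inversion, and the total cost of ties and inversions controls the squared $\sup$ norm error. The only external tools are the Neyman--Pearson lemma and the Vapnik--Chervonenkis bounds for independent data. No second derivative is used, and the same inequality yields a polynomial rate at logarithmic depth.

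\noindent
{\bf Keywords:} Similarity Learning $\cdot$ Ranking Trees $\cdot$ $\roc$ Optimization $\cdot$ Rate Bounds.
\end{abstract}

\section{Introduction}
Tasks such as biometric verification require deciding whether two observations belong to the same class, usually by comparing a similarity score with a threshold. The right threshold depends on the application, so one would like a score that is nearly optimal at every false positive rate. In the framework of Vogel, Bellet and Cl\'emen\c{c}on \cite{VBC18}, this is a bipartite ranking problem on pairs, and the requirement is that the $\roc$ curve be close to the optimal one in $\sup$ norm. For independent labeled examples, such guarantees were obtained by Cl\'emen\c{c}on and Vayatis \cite{CV09} for {\sc TreeRank}, a recursive partitioning method whose splits solve cost-sensitive classification problems, see also \cite{CDV11}. The extension to similarity learning is Theorem~1 of \cite{CV19}. Its proof, the only one we know, takes a deviation bound for $U$-processes from \cite{VBC18} and refers to \cite{CV09} for the rest. That analysis introduces an ideal scheme run on the true distribution, shows that it approximates a smooth optimal curve, and controls the deviation of the successive empirical trees from the ideal ones.

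The purpose of this note is to prove the theorem without the ideal scheme. We compare each split only with the best split \textit{of the cell that the algorithm has actually produced}, so that errors made at different nodes simply add up. Several ingredients have precedents. The cost we track is, up to normalization and the weight of ties, the excess ranking risk of \cite{CLV08}. Geometric decrease of a potential is a familiar way to analyze the chord algorithm for convex curves \cite{Rote92,DDY16} and greedy decision trees \cite{KM99,CVFL22}. Charging an inversion to the node that creates it is in the spirit of the {\sc QuickSort} analysis in \cite{AM08}, and cutting a $U$-statistic into averages of independent terms goes back to Hoeffding \cite{Hoeffding63}, see also \cite{Janson04}. Our contribution is the halving inequality for an arbitrary split of an arbitrary cell (Lemma~\ref{lem:split}) and the resulting proof.

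Section~\ref{sec:background} fixes the notation and describes the algorithm. The theorem is stated and proved in section~\ref{sec:main}. An example in section~\ref{sec:example} explains how the set of candidate splits in \cite{CV19} has to be read.

\section{Background and Preliminaries}\label{sec:background}
Below, $\I\{\cdot\}$ is an indicator, $[a]_+=\max(a,0)$, and $Q(f)=\int f\,dQ$ for a measure $Q$. All sets and functions, including suprema and data-dependent maximizers, are assumed measurable, as is customary.

\subsection{Similarity Functions and $\roc$ Curves}
Let $(X,Y)$ and $(X',Y')$ be independent and identically distributed in $\X\times\{1,\ldots,K\}$, where $\X$ is a subset of a Euclidean space. Set $Z=+1$ if $Y=Y'$ and $Z=-1$ otherwise. Points of $\X^2$ are written $z$ or $w$, the law of $(X,X')$ is $\nu$, and $\eta(z)=\p\{Z=+1\mid (X,X')=z\}$. For $\sigma\in\{-,+\}$, put
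$$
P_\sigma(B)=\p\{(X,X')\in B,\ Z=\sigma1\},\qquad p_\sigma=P_\sigma(\X^2)>0,\qquad F_\sigma=P_\sigma/p_\sigma .
$$
A \textit{test} is a function $\X^2\to[0,1]$. Since $dP_+=\eta\,d\nu$ and $dP_-=(1-\eta)\,d\nu$, any two tests $f,g$ satisfy
\begin{equation}\label{eq:identity}
P_+(f)P_-(g)-P_-(f)P_+(g)=\iint(\eta(z)-\eta(w))f(z)g(w)\,\nu(dz)\nu(dw).
\end{equation}

A \textit{similarity function} is a symmetric map $s:\X^2\to\mathbb{R}_+$. Its $\roc$ curve joins $(0,0)$ to $(1,1)$ through the points $(F_-\{s>\tau\},F_+\{s>\tau\})$, with gaps filled linearly. Thus, for $\alpha\in(0,1)$, there is a \textit{threshold test}
$$
u=\I\{s>\tau\}+\theta\,\I\{s=\tau\},\quad\theta\in[0,1],\quad\text{with } F_-(u)=\alpha,\quad F_+(u)=\roc_s(\alpha).
$$
Write $s^*=\eta$ and $\roc^*=\roc_\eta$. The Neyman--Pearson lemma states that $F_+(f)\le\roc^*(\alpha)$ for every test $f$ with $F_-(f)\le\alpha$. In particular $\roc_s\le\roc^*$, and the error to be bounded is
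$$
D_\infty(s,s^*)=\sup_{0<\alpha<1}\big(\roc^*(\alpha)-\roc_s(\alpha)\big).
$$
We keep the standing assumption of \cite{CV19} that $\eta$ has an invertible, and in particular continuous, distribution function under $F_-$. We only use its consequence $\nu\{\eta=0\}=P_-\{\eta=0\}=0$, and only to deal with small samples.

\subsection{Growing a Similarity Tree - The {\sc TreeRank} Algorithm}\label{subsec:algo}
The data are independent copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)$. With $Z_{i,j}=2\I\{Y_i=Y_j\}-1$, the measure $P_\sigma$ is estimated by
$$
\widehat P_\sigma(B)=\binom n2^{-1}\sum_{i<j}\I\{(X_i,X_j)\in B,\ Z_{i,j}=\sigma1\}.
$$
The \textit{gain} of a subset $S$ of a cell $C\subset\X^2$ is
$$
\Lambda_C(S)=P_-(C)P_+(S)-P_+(C)P_-(S),
$$
and $\widehat\Lambda_C(S)$ is the same expression with $\widehat P_\sigma$ in place of $P_\sigma$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}\small
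\begin{center}{\sc Similarity TreeRank} \cite{CV19}\end{center}
{\bf Input.} The data, a depth $D\ge1$, a class $\A$ of symmetric subsets of $\X^2$.
\begin{enumerate}
\item Start from $C_{0,0}=\X^2$.
\item For $0\le d<D$ and $0\le k<2^d$, let $C=C_{d,k}$ and take any maximizer $S$ of $\widehat\Lambda_C$ among the candidates $C\cap A$, $A\in\A$. The left child is $C_{d+1,2k}=S$ and the right child is $C_{d+1,2k+1}=C\setminus S$.
\item Return the function $s_D$ equal to $2^D-k$ on the leaf $C_{D,k}$.
\end{enumerate}
\end{minipage}}
\end{center}

The criterion in \cite{CV19} is $\widehat\Lambda_C$ divided by $\widehat P_+(\X^2)\widehat P_-(\X^2)$, so it has the same maximizers. If this divisor vanishes, then $\widehat\Lambda_C=0$ and any candidate may be chosen.

\medskip
\noindent{\bf Candidate splits.} A candidate $C\cap A$ is the part of the cell accepted by a classifier, as in the output of the {\sc Symmetric LeafRank} procedure of \cite{CV19}. The optimization step is displayed there with the constraint ``$S\in\A$, $S\subset C$''. For an intersection stable class, this describes the same family whenever $C\in\A$. However, a right child need not belong to $\A$, and if the constraint is imposed literally on such cells the theorem is false, see section~\ref{sec:example}. We therefore read $\A$ as restricted to the current cell.

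\section{A Direct Approach to the Rate Bound}\label{sec:main}
\subsection{Generalization Ability - Statement of the Result}
The hypotheses are those of \cite{CV19}:
\begin{itemize}
\item $\X$ is bounded;
\item $\roc^*$ is twice differentiable and its slope is at most some $M\in[1,\infty)$ (in particular, the curve has no vertical segment at the origin);
\item $\A$ is stable under intersection;
\item $\A$ has {\sc VC} dimension $V<\infty$;
\item $\A$ contains $\{\eta\ge q\}$ for every $q\in[0,1]$.
\end{itemize}

\begin{theorem}[\cite{CV19}, Theorem 1]\label{thm:rate}
Under these hypotheses, let $D_n\sim\sqrt{\log n}$. For every $\delta>0$ there is $\lambda>0$ such that
$$
\p\left\{D_\infty(s_{D_n},s^*)\le\exp(-\lambda\sqrt{\log n})\ \text{ for all }n\ge2\right\}\ge1-\delta .
$$
\end{theorem}

\subsection{Rate Bound Analysis - Ties and Inversions}
We charge $[\eta(z)-\eta(w)]_+$ for failing to rank $z$ strictly above $w$, and define
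\begin{align*}
W(A,B)&=\iint[\eta(z)-\eta(w)]_+\,\I\{z\in A,\ w\in B\}\,\nu(dz)\nu(dw),\\
R(s)&=\iint[\eta(z)-\eta(w)]_+\,\I\{s(z)\le s(w)\}\,\nu(dz)\nu(dw).
\end{align*}
Leaving all points of a cell $C$ tied costs $W(C,C)$. Ranking a subset $S$ above $T=C\setminus S$ creates inversions that cost $W(T,S)$. The \textit{regret} of this split is
$$
r=\sup_{B\subset C}\Lambda_C(B)-\Lambda_C(S).
$$
The first lemma is the heart of the proof.

\begin{lemma}[One split]\label{lem:split}
The supremum above is attained at $C\cap\{\eta\ge t\}$ for some $t\in[0,1]$. Moreover,
$$
W(T,S)\le r\qquad\text{and}\qquad W(S,S)+W(T,T)\le\tfrac12W(C,C)+r .
$$
\end{lemma}
\begin{proof}
Assume $\nu(C)>0$, since otherwise every term vanishes. Let $t=P_+(C)/\nu(C)$ be the mean of $\eta$ on $C$ and, for $B\subset C$, set
$$
a(B)=\nu(C)\int_B[\eta-t]_+\,d\nu,\qquad b(B)=\nu(C)\int_B[t-\eta]_+\,d\nu .
$$
As $P_-=\nu-P_+$, we have $\Lambda_C(B)=\nu(C)P_+(B)-P_+(C)\nu(B)=a(B)-b(B)$. Hence $a(C)=b(C)$, the largest gain is $a(C)$, it is attained at $C\cap\{\eta\ge t\}$, and $r=a(T)+b(S)$. Integrating
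$$
[\eta(z)-\eta(w)]_+\le[\eta(z)-t]_++[t-\eta(w)]_+
$$
gives $W(A,B)\le a(A)+b(B)$ for all $A,B\subset C$. In particular, $W(T,S)\le r$ and $W(C,C)\le2a(C)$. Next, by \eqref{eq:identity},
$$
W(S,T)\ge P_+(S)P_-(T)-P_-(S)P_+(T)=\Lambda_C(S)=a(C)-r\ge\tfrac12W(C,C)-r .
$$
The last claim follows because $W(S,S)+W(T,T)\le W(C,C)-W(S,T)$.
\end{proof}

The second lemma passes from $R$ to the $\sup$ norm.

\begin{lemma}[Uniform error]\label{lem:sup}
There is a constant $\kappa\in(0,1)$ such that, for every similarity function $s$,
$$
D_\infty(s,s^*)^2\le\frac{M}{p_+p_-}R(s)\qquad\text{and}\qquad D_\infty(s,s^*)\le\kappa .
$$
\end{lemma}
\begin{proof}
Since $\roc^*(\alpha)\le M\alpha$, the Neyman--Pearson lemma gives $F_+(f)\le MF_-(f)$ for every test $f$. Fix $\alpha$, let $u$ and $v$ be the corresponding threshold tests of $s$ and $\eta$, and put $f=[v-u]_+$, $g=[u-v]_+$. Then $F_-(f)$ and $F_-(g)$ have a common value $m$, and
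$$
0\le\Delta:=\roc^*(\alpha)-\roc_s(\alpha)=F_+(f)-F_+(g)\le Mm .
$$
If $f(z)g(w)>0$, then $u(z)<1$ and $u(w)>0$, so that $s(z)\le s(w)$. Therefore \eqref{eq:identity} yields
$$
\Delta^2\le Mm\Delta=M\big(F_+(f)F_-(g)-F_-(f)F_+(g)\big)\le\frac{M}{p_+p_-}R(s).
$$

For the second bound, let $\alpha_0=1-1/(2M)$. If $\alpha\ge\alpha_0$, then $\Delta\le F_+(1-u)\le M(1-\alpha)\le1/2$. Otherwise $\Delta\le\roc^*(\alpha_0)$. This number is less than $1$: as $\eta>0$ almost everywhere, a test with $F_+$-mean $1$ also has $F_-$-mean $1$. Take $\kappa=\max\{1/2,\roc^*(\alpha_0)\}$.
\end{proof}

It remains to show that the regrets are small. We use two textbook facts \cite[Theorem 12.5 and Chapter 13]{DGL96}. First, if a class $\mathcal B$ picks out at most $N_m$ subsets of any $m$ points, the empirical measure $Q_m$ of $m$ independent draws from $Q$ satisfies
\begin{equation}\label{eq:vc}
\p\Big\{\sup_{B\in\mathcal B}|Q_m(B)-Q(B)|>\varepsilon\Big\}\le8N_m\,e^{-m\varepsilon^2/32}.
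\end{equation}
Second, one may take $N_m=(m+1)^V$ for a class of {\sc VC} dimension $V$.

\begin{lemma}[Estimation]\label{lem:stat}
Let $n\ge3$ and $\varepsilon>0$. Outside an event of probability at most $16n(2n^V)^De^{-(n-2)\varepsilon^2/64}$, every split made by the algorithm has regret at most $8\varepsilon$.
\end{lemma}
\begin{proof}
Let $\A_D$ be the class of intersections of $D$ sets, each a member of $\A$ or the complement of one. Since $\X^2=\{\eta\ge0\}\in\A$, this fixed class contains all cells and all candidates. The sets $B\times\{\sigma1\}$, with $B\in\A_D$ and $\sigma\in\{-,+\}$, pick out at most $2(2n^V)^D$ subsets of any $m<n$ labeled points.

Sort the index pairs $i<j$ into $n$ groups according to the residue $c$ of $i+j$ modulo $n$. The involution $i\mapsto c-i$ of $\mathbb Z/n\mathbb Z$ has at most two fixed points, so each group consists of $m$ disjoint pairs, where $(n-2)/2\le m\le n/2$. Within a group, the examples $((X_i,X_j),Z_{i,j})$ are thus independent copies of $((X,X'),Z)$. Moreover, $\widehat P_\sigma(B)$ is a convex combination of the group averages. Applying \eqref{eq:vc} to each group shows that, outside an event of the stated probability,
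$$
|\widehat P_\sigma(B)-P_\sigma(B)|\le\varepsilon\quad\text{for all }B\in\A_D\text{ and both signs }\sigma .
$$
All these masses lie in $[0,1]$, so $|\widehat\Lambda_C-\Lambda_C|\le4\varepsilon$ on the candidates of each cell $C$. By Lemma~\ref{lem:split}, one of the candidates maximizes $\Lambda_C$ over all subsets of $C$. A maximizer of $\widehat\Lambda_C$ therefore has regret at most $8\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $r_{d,k}$ be the regret of the split of $C_{d,k}$, and let $H_d=\sum_kW(C_{d,k},C_{d,k})$ be the cost of the ties at depth $d$. We have $H_0\le1$ and, by Lemma~\ref{lem:split}, $H_{d+1}\le H_d/2+\sum_kr_{d,k}$. If $s_D(z)\le s_D(w)$, then either $z$ and $w$ share a leaf, or some node sends $z$ to the right and $w$ to the left. Summing over the $2^D-1$ internal nodes and using Lemma~\ref{lem:split} again,
\begin{equation}\label{eq:tree}
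R(s_D)=H_D+\sum_{d,k}W(C_{d+1,2k+1},C_{d+1,2k})\le2^{-D}+2\sum_{d,k}r_{d,k}.
\end{equation}

Apply Lemma~\ref{lem:stat} with $\varepsilon=(\log n)^2/\sqrt n$. For any sequence $D_n=O(\log n)$, the failure probabilities are summable in $n$. Hence there is $N\ge3$ such that, with probability at least $1-\delta$, Lemma~\ref{lem:sup} and \eqref{eq:tree} give
\begin{equation}\label{eq:final}
D_\infty(s_{D_n},s^*)^2\le\frac{M}{p_+p_-}\left(2^{-D_n}+2^{D_n+4}\frac{(\log n)^2}{\sqrt n}\right)\quad\text{for all }n\ge N.
\end{equation}
When $D_n\sim\sqrt{\log n}$, the right-hand side is $\exp(-(\log2+o(1))\sqrt{\log n})$. As $\log2>2/3$, we may enlarge $N$ so that it is at most $\exp(-\frac23\sqrt{\log n})$ for $n\ge N$. For $n<N$, the error is at most $\kappa$ by Lemma~\ref{lem:sup}. The theorem follows with
\[
\lambda=\min\left\{\frac13,\ \frac{\log(1/\kappa)}{\sqrt{\log N}}\right\}.\qedhere
\]
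\end{proof}

The proof did not use the boundedness of $\X$, the second derivative of $\roc^*$ or the intersection stability of $\A$. It also shows that deeper trees have a better guarantee. With $D_n=\lceil\frac14\log_2n\rceil$, inequality \eqref{eq:final} gives $D_\infty(s_{D_n},s^*)=O(n^{-1/8}\log n)$ almost surely. We do not claim that this exponent is optimal.

\section{An Illustrative Example}\label{sec:example}
Only two properties of the candidates were used above: each has the form $C\cap A$ with $A\in\A$, and the sets $C\cap\{\eta\ge q\}$ are among them. The proof therefore also covers the literal constraint ``$S\in\A$, $S\subset C$'' whenever these sets satisfy it. The following example, which is not needed for the proof, shows that the literal algorithm can otherwise be inconsistent.

Let $K=2$, let $X$ be uniform on $\X=[1/4,1/2]$ and let $\p\{Y=1\mid X\}=(1+X)/2$, so that $\eta(x,x')=(1+xx')/2$. The likelihood ratio $dF_+/dF_-$ is proportional to $(1+xx')/(1-xx')$. It is bounded and, under $F_-$, has a continuous positive density in the interior of its range. The slope of $\roc^*$ at $\alpha$ is the $(1-\alpha)$-quantile of this ratio, so it is bounded, strictly decreasing and differentiable on $(0,1)$. Let $\A$ consist of the sets $\{\eta\ge q\}$, $q\in[0,1]$, one of which is empty. These sets are nested, so $\A$ is intersection stable with {\sc VC} dimension $1$. All the hypotheses hold.

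At the root the two readings agree, and the largest gain is $\gamma=\int[\eta-p_+]_+\,d\nu>0$. By Lemma~\ref{lem:stat} with $D=1$ and $\varepsilon=\gamma/16$, almost surely for large $n$, the children $S,T$ of the root satisfy
$$
P_+(S)P_-(T)\ge\Lambda_{\X^2}(S)\ge\gamma/2 .
$$
Thus $S$ is nonempty and $F_-(T)\ge\gamma/2$. Every nonempty member of $\A$ meets $S$, so none is contained in $T$. Under the literal constraint, $T$ is never divided, and $\roc_{s_D}$ is affine on $[1-\gamma/2,1)$ whatever the depth. Since $\roc^*$ is strictly concave on this interval, $D_\infty(s_D,s^*)$ stays bounded away from zero.

\section{Conclusion}
The $\sup$ norm guarantee for {\sc Similarity TreeRank} follows from an elementary inequality for a single split, summed over the tree. The resulting bound \eqref{eq:tree} is deterministic and holds for every oriented binary tree, so it applies equally to splits that are optimized only approximately. The dependence between training pairs enters only in Lemma~\ref{lem:stat}, where grouping them into disjoint pairs reduces the matter to independent data.

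\end{document}
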